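\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumerate,natbib}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\one}{\mathbf{1}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{Cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{Lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{eg}[thm]{Example}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\title{Adaption to Symmetry in Nonparametric Regression:\\ a Second Moment Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the adaptive rate of Christie and Aston: a H\"older regression function with an unknown Lie group symmetry can be estimated at the rate given by the dimension of the quotient space. The statistical argument consists of one bias--variance bound and one use of Chebyshev's inequality. It needs only finite noise variance and treats global and local risks together. The statement in the 2024 preprint is false as printed, as two examples show. We prove it for the original estimator after three corrections, each of which is needed: the estimator is truncated, the boundary case of one hypothesis is excluded, and the constant is recomputed. With modified weights and a knock-out selection rule, the same proof gives the rate without that hypothesis.
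\end{abstract}

\section{Introduction}

A $\beta$-H\"older regression function of $d$ variables can be estimated from $n$ observations with squared error of order $n^{-2\beta/(2\beta+d)}$, and in general no faster \citep{stone}. A function that is constant on the $\ell$-dimensional orbits of a group has only $d-\ell$ effective variables, which suggests the rate
\begin{equation}
\phi_\ell=n^{-\frac{2\beta}{2\beta+d-\ell}}.
\end{equation}
The main theorem of \citet{CA}, whom we cite as CA, says that this rate is available when the group is unknown. They average a local estimator along the orbits of each of finitely many subgroups of a search group $\cG$, and keep the average $\hat f$ with the least hold-out error. Let $D=D(f)$ be the orbit dimension of the largest subgroup that leaves $f$ invariant. Their Theorem 4.5 asserts that
\begin{equation}\label{eq:goal}
\sup_{f\in\cF(L,\beta)}\frac{\EE\|\hat f-f\|^2}{\phi_{D}}\le 2\big(1+\sup_G C_G\big)
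\end{equation}
for explicit constants $C_G$, provided that orbits have dimension at most $2\beta$. Their Theorem 4.7 is a local version.\footnote{Numbering and all comments refer to the arXiv version of April 2024. There is a later version in the \textit{Annals of Statistics}, whose text we have not seen.}

In this paper we prove the rate using second moments alone. The key idea is to work with the square root of the risk. On that scale a hold-out choice between two bounded estimators costs an additive $O(n^{-1/2})$, by Chebyshev's inequality. When there are many candidates, these costs add over the rounds of a knock-out tournament.

The statement itself needs repair. The proof in CA treats the hold-out error of the selected group as unbiased, which is valid for a fixed group but not for the minimiser. Section \ref{sec:examples} shows that (\ref{eq:goal}) can fail under the printed hypotheses, whatever the constant.

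\subsection{Related Work}

\subsubsection{Symmetries in Regression}
CA is the closest work, and we know of no other argument for (\ref{eq:goal}). We take from it the orbit grids, the stratified covers of the subgroups, the tuning parameters, and the way a nearby subgroup controls the bias. Every property of these that we need is proved below. Dimension reduction from a known group was shown for kernel ridge regression by \citet{TJ}. More recently, \citet{SS} learn an unknown subgroup of a finite group, and \citet{nembe} selects a cyclic symmetry of a covariance surface by hold-out.

\subsubsection{Selecting Estimators}
Hold-out selection is classical; see \citet[Chapter 7]{GKKW}, whose Lemma 4.1 is the binomial bound we use. Pairwise matches were used for heavy-tailed regression by \citet{LM}. Knock-out tournaments appear in noisy maximum selection \citep{FOPS} and in model selection for bounded regression \citep{HHW}. Our count of subgroups expands a group element one scale at a time, an idea familiar from the Solovay--Kitaev algorithm \citep{DN}.

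\subsection{Main Contributions}

Write $d^\cG$ for the orbit dimension of $\cG$. In this paper:
\begin{enumerate}[1)]
\item (Theorem \ref{thm:main}) we prove the adaptive rate, globally and locally, with finite noise variance and no restriction on $d^\cG$. Proposition \ref{prop:one} takes the place of the chain formed by Propositions 3.1 and 3.4, Lemmas 7.1, 7.2, A.2 and A.3, and Theorem 3.5 of CA. Lemma \ref{lem:match} supplies the selection step, and Lemma \ref{lem:cover} bounds the number of candidates;
\item (Corollary \ref{cor:original}) we show that when $d^\cG<2\beta$ our estimator is that of CA truncated to $[-L,L]$, for every cover they allow. In the remaining case $d^\cG=2\beta$ of their theorem, our estimator also has different weights and a different selection rule, and uses a cover of controlled size;
\item (Section \ref{sec:examples}) we show that the original estimator can miss the rate when $d^\cG=2\beta$, that it can miss the rate without truncation, and that the printed $C_G$ must be changed.
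\end{enumerate}

\subsection{Other Notation}
We write $B(x,h)$ for an open ball in the covariate space, $e$ for the identity of $\cG$, and $I=\{e\}$. All choices of grids and all rules for breaking ties are measurable.

\section{Background}

\subsection{The Statistical Problem}
We use the random design setting of CA. The space $\cX$ is the closure of an open subset of $\RR^d$, or a $d$-dimensional Riemannian manifold, with path metric $d_\cX$. We observe two independent samples $\cD=\{(X_i,Y_i)\}_{i=1}^n$ and $\cD'=\{(X_i',Y_i')\}_{i=1}^n$ of iid copies of $(X,f(X)+\epsilon)$. The law $\mu$ of $X$ has full support. The noise $\epsilon$ is independent of $X$, with mean $0$ and variance $\sigma^2<\infty$. We write $\cD_X$ for the covariates in $\cD$.

The function $f$ lies in the H\"older ball $\cF(L,\beta)$. The proof of Theorem \ref{thm:main} uses only the resulting bounds
\begin{equation}\label{eq:holder}
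|f(x)|\le L,\qquad |f(x)-f(y)|\le L\,d_\cX(x,y)^\alpha,\qquad \alpha=\min(\beta,1).
\end{equation}
Fix a compact $\Omega\subseteq\cX$ with $\mu(\Omega)>0$. We define a norm and the \textbf{root risk} by
\[
\|u\|^2=\frac1{\mu(\Omega)}\int_\Omega u^2\,\mathrm{d}\mu,\qquad r(\hat f)=\big(\EE\|\hat f-f\|^2\big)^{1/2}.
\]
The global problem is the case $\Omega=\cX$.

\subsection{Group Actions}
A Lie group $\cG$ with Riemannian distance $d_\cG$ acts smoothly, properly and faithfully on $\cX$. The action is Lipschitz: $d_\cX(g\cdot x,g'\cdot x)\le L_\cG\, d_\cG(g,g')$. As in CA, $\mu$-almost all orbits of a closed subgroup $G$ have a common dimension $d^G$. The closed subgroup of all $g$ with $f(g\cdot x)=f(x)$ for every $x$ is written $G_{\max}(f)$, and $D=d^{G_{\max}(f)}$. Only connected subgroups are searched, and passing to the identity component preserves orbit dimensions, so we may take $\cG$ to be connected.

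Fix a compact neighbourhood $U$ of $e$ and a bandwidth constant $a>0$. The design condition, as used in Theorem 3.5 of CA, is that for some $c>0$
\begin{equation}\label{eq:design}
\mu(B(y,h))\ge ch^d\qquad\text{for all } y\in U\cdot\Omega,\ 0<h\le a.
\end{equation}
If this holds for all small $h$, then it holds up to $a$ with a smaller $c$.

\section{Estimation with a Fixed Symmetry}

\subsection{Defining the Symmetrised Estimators}
Let $G$ be a closed connected subgroup, and put $\ell=d^G$ and $h=an^{-1/(2\beta+d-\ell)}$. Embed $\cX$ isometrically in a Euclidean space. For $x$ with an $\ell$-dimensional orbit, project $(G\cap U)\cdot x$ orthogonally to the tangent space of the orbit at $x$. Let $R_x$ be the side of the largest cube in the image, with $R_x=1$ if $\ell=0$. Take a maximal grid of spacing $2h$ in this cube and lift it to points $x_1,\dots,x_m\in(G\cap U)\cdot x$. Each side holds at least $R_x/2h$ points, and projection does not increase distances, so
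\begin{equation}\label{eq:grid}
m\ge (R_x/2h)^\ell,\qquad d_\cX(x_i,x_j)\ge 2h\quad(i\ne j).
\end{equation}

Let $f_n$ be a \textbf{base estimator} computed from $\cD$ with bandwidth $h$. Let $N(y)$ count the points of $\cD_X$ in $B(y,h)$, and put $N_i=N(x_i)$ and $N=\sum_iN_i$. The \textbf{symmetrised estimator} $\hat f_G(x)$ is the point of $[-L,L]$ nearest to
\begin{equation}\label{eq:est}
\sum_{i=1}^m w_if_n(x_i),\qquad\text{where } w_i=\begin{cases}N_i/N&\text{if }\ell\ge2\beta\text{ and }N>0,\\ 1/m&\text{otherwise.}\end{cases}
\end{equation}
CA always use $w_i=1/m$, and do not truncate.

\subsection{Risk of the Symmetrised Estimators}

\noindent\textbf{Assumption set (E).} There are constants $B,V$ such that, for every $f\in\cF(L,\beta)$, every $n$, each bandwidth used, and all points $y,y'$:
\begin{enumerate}[(E1)]
\item given $\cD_X$, the values $f_n(y)$ and $f_n(y')$ are independent if $d_\cX(y,y')\ge2h$;
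\item $f_n(y)=0$ if $N(y)=0$;
\item if $N(y)>0$, then $b(y)=\EE(f_n(y)\mid\cD_X)-f(y)$ and $v(y)=\mathrm{Var}(f_n(y)\mid\cD_X)$ satisfy $|b(y)|\le Bh^\beta$ and $v(y)\le V/N(y)$.\footnote{CA state (E3) for almost every point but apply it at the grid points, so we read it as holding everywhere. They also assume a pointwise risk bound, which follows from (\ref{eq:bv}) and (\ref{eq:binom}) with $m=1$.}
\end{enumerate}

\noindent\textbf{Assumption set (Q).} For each closed connected subgroup $G$:
\begin{enumerate}[(Q1)]
\item $Q_G=\EE(R_X^{-d^G}\mid X\in\Omega)<\infty$;
\item $d^G\le2\beta$.
\end{enumerate}

These are the assumptions of CA, but we shall not need (Q2). Our constant is
\begin{equation}\label{eq:const}
C_G=B^2a^{2\beta}+\frac{2^\ell(L^2+2V)}{c\,a^{d-\ell}}\,Q_G+L^2A_\ell.
\end{equation}
Here $A_\ell=0$ if $\ell\ge2\beta$. Otherwise $A_\ell=\sup_n e^{-cnh^d}/\phi_\ell$, which is finite because $nh^d$ grows as a positive power of $n$.

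\begin{prop}[Risk for one group]\label{prop:one}
Let $\omega_G=\sup\{|f(g\cdot x)-f(x)|:g\in G\cap U,\ x\in\cX\}$. Under (E) and (Q1),
\[
r(\hat f_G)\le\sqrt{C_G\,\phi_{d^G}}+\omega_G.
\]
\end{prop}

\section{Adaption to Unknown Symmetries}

\subsection{Matches and Covers}
A \textbf{match} between two estimators is played on a block of $\cD'$. The winner has the smaller sum of squared residuals over the points of the block with $X_i'\in\Omega$. Ties, including the case of no such points, are broken arbitrarily. Put
\[
\kappa^2=(16L^2+4\sigma^2)/\mu(\Omega).
\]

\begin{Lem}[Cost of one match]\label{lem:match}
Let $\hat f_1,\hat f_2$ take values in $[-L,L]$ and be jointly independent of a block of $n'\ge1$ observations. The winner $\hat f$ of their match on this block satisfies
\[
r(\hat f)\le\min\{r(\hat f_1),r(\hat f_2)\}+\kappa/\sqrt{n'}.
\]
\end{Lem}

A \textbf{$\delta$-cover} is a finite set $\cC$ of closed connected subgroups with the following property. For every closed connected $H\le\cG$ there is $G\in\cC$ with $d^G=d^H$ such that each point of $G\cap U$ is within $\delta$ of $H$. CA ask that $G\cap U$ and $H\cap U$ be within Hausdorff distance $\delta$, so all their covers qualify.

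\begin{Lem}[Small covers]\label{lem:cover}
For $0<\delta\le1/2$ there is a $\delta$-cover with $\log|\cC|=O(\log^2(1/\delta))$.
\end{Lem}

\subsection{Global and Local Rates}
Let $\cC$ be a cover with $M$ members, and call one member of orbit dimension $d^\cG$ the \textbf{seed}. Put $k=\lceil\log_2(M-1)\rceil$, or $k=0$ if $M=1$. The estimators $\hat f_G$ of the other members play a knock-out tournament of $k$ rounds, with a fixed bracket and byes where needed. Each round uses a new block of $\lfloor n/2k\rfloor$ points of $\cD'$, shared by all its matches. The survivor, if there is one, plays the seed on all the remaining points. Let $\hat G$ be the winning group. When $M\le2$ this is ordinary minimisation of the hold-out error on $\cD'$.

\begin{thm}\label{thm:main}
Assume (E) and (Q1). Let $C_*=\sup_GC_G$, and let $\cC$ be any $\delta$-cover with
\[
\delta=L_\cG^{-1}\big(\phi_{d^\cG}/2L^2\big)^{1/(2\alpha)}.
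\]
Then for every $n$ and every $f\in\cF(L,\beta)$,
\begin{equation}\label{eq:main}
\EE\|\hat f_{\hat G}-f\|^2\le2(1+C_*)\,\phi_D+\frac{16\kappa^2(1+2k^3\one_{D<d})}{n}.
\end{equation}
In particular, if $C_*<\infty$ and the covers are those of Lemma \ref{lem:cover}, then
\begin{equation}\label{eq:rate}
\sup_n\ \sup_{f\in\cF(L,\beta)}\ \EE\|\hat f_{\hat G}-f\|^2/\phi_D<\infty.
\end{equation}
\end{thm}

The constant $C_*$ is finite exactly when $\sup_GQ_G<\infty$, so it is finite whenever the constant of CA is.

\subsection{Rates for the Original Estimator}
Away from the boundary case of (Q2), truncation is our only change to the estimator. The reason is that (E3) is stronger than it looks: together with $d^\cG<2\beta$ it leaves at most two candidates. Here we make explicit the connectedness required by the principal orbit theorem, which CA use to define $d^G$.

\begin{Cor}[Theorems 4.5 and 4.7 of CA, corrected]\label{cor:original}
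Let $\cX$ have connected interior. Assume (E), (Q1) and $d^\cG<2\beta$. Take any $\delta$-cover with $\delta$ as above, truncate the equally weighted estimators of CA to $[-L,L]$, and let $\hat f$ minimise the hold-out error among them. Then
\[
\sup_{f\in\cF(L,\beta)}\EE\|\hat f-f\|^2/\phi_D\le2(1+C_*)+16\kappa^2.
\]
\end{Cor}

The original selection rule also handles many candidates if the noise has light tails. The next result is not used elsewhere. With the covers of Lemma \ref{lem:cover} it gives the rate $\phi_D$ whenever $D<d$.

\begin{prop}\label{prop:light}
In the setting of Theorem \ref{thm:main}, suppose that $|\epsilon|$ has a finite exponential moment. Let $\tilde G$ minimise the hold-out error of $\hat f_G$ on $\cD'$ over all $G\in\cC$. Then
\[
\EE\|\hat f_{\tilde G}-f\|^2\le2(1+C_*)\phi_D+C'(1+\log M)/n,
\]
where $C'$ depends only on $L$, $\mu(\Omega)$ and the law of $\epsilon$.
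\end{prop}

\section{Counterexamples to the Printed Statement}\label{sec:examples}

Let $\cG=U=SO(2)$ act on the unit circle $\cX=\Omega$, with $\mu$ uniform, $a=1$, and grids that rotate with $x$. The candidates are $I$ and $\cG$, with $R_x=1$ and $R_x=2$. For constant $f$ the rate claimed in (\ref{eq:goal}) is $1/n$. Both examples use the weights $1/m$ and satisfy (E) and (Q).

\begin{eg}[The case $d^\cG=2\beta$]\label{eg:boundary}
Take $\beta=1/2$, $L=2$, $f\equiv1$, and $\epsilon$ uniform on $\{-1,1\}$. Let $f_n(y)$ be the mean response in $B(y,h)$, or $0$ if the ball is empty. Then $0\le f_n\le2$, so truncation has no effect.

For $\cG$ the bandwidth is $1/n$, so $f_n$ vanishes outside a set of measure at most $1/\pi$ and has integral at most $2/\pi$. Averaging over rotations preserves the integral. This candidate therefore always has squared error at least $\gamma=(1-2/\pi)^2$.

For $I$ the bandwidth is $n^{-1/2}$. The squared error $\Lambda$ is at most $1$, and Jensen's inequality gives $\EE\Lambda=\EE(1/\max(N,1))\ge(1+\sqrt n/\pi)^{-1}$. Any rule for choosing between the candidates has squared error at least $\min(\gamma,\Lambda)\ge\gamma\Lambda$. Its risk is thus at least of order $n^{-1/2}$.
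\end{eg}

\begin{eg}[No truncation]
Take $\beta=1$ and $L=1/4$, so that $d^\cG<2\beta$. Let $\epsilon$ be symmetric with $\PP(|\epsilon|=j)=2^{-j}$ for integers $j\ge1$. Rounding $Y_i$ reveals $\epsilon_i$, and hence $f(X_i)$, for every $f$ in the class. Divide the circle into equal arcs $E_1,\dots,E_{n^3}$, let $E_j$ be empty for larger $j$, and put
\[
\zeta_i(y)=\mathrm{sign}(\epsilon_i)\,2^{|\epsilon_i|/2}\,\one_{y\in E_{|\epsilon_i|}}.
\]
This has mean $0$ and variance $1$ at each $y$. At the bandwidth $h=n^{-1/3}$ of $I$, let $f_n(y)$ average $f(X_i)+\zeta_i(y)$ over $X_i\in B(y,h)$. At the bandwidth $h=n^{-1/2}$ of $\cG$, let it average $f(X_i)+h$. With the default value $0$, (E) holds for $B=L+1$ and $V=1$.

Let $f\equiv0$ and condition on $\cD$. The candidate for $I$ vanishes outside a set of measure at most $n^{-2}$. The candidate $u$ for $\cG$ is positive on a set of measure at least $n^{-1/2}/\pi$. With probability $1-o(1)$, uniformly in $\cD$, the points $X_i'$ miss the first set and hit the second. Then $I$ wins strictly if $\sum_i\epsilon_i'u(X_i')\le0$, which has probability at least $1/2$ by symmetry. The risk is therefore at least $(1/2-o(1))\,\EE(\one_{N>0}/N)$ with $N\sim\mathrm{Binom}(n,n^{-1/3}/\pi)$. This is of order $n^{-2/3}$.
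\end{eg}

\begin{rem}[The constant]
The constant printed in Proposition 3.4 of CA stays bounded as $a\to0$. In Example \ref{eg:boundary} with the trivial search group, however, the risk tends to $1$ as $a\to0$ for each fixed $n$. Taking $n$ large contradicts (\ref{eq:goal}) with that constant.
\end{rem}

\section{Discussion}

\subsection{Higher Smoothness}
The proof of Corollary \ref{cor:original} shows that (E3) can only hold for $\beta\le1$, since it applies to balls containing a single point. Theorem \ref{thm:main} does not rely on this. With equal weights, the first inequality in (\ref{eq:bv}) gives
\[
\EE\xi^2\le\max_i\EE\, b(x_i)^2+m^{-1}\max_i\EE\, v(x_i).
\]
So when $d^\cG<2\beta$ we may replace (E2) and (E3) by the averaged bounds $\EE\,b(y)^2=O(h^{2\beta})$ and $\EE\,v(y)=O(1/(nh^d))$, uniformly in $f$ and $y\in U\cdot\Omega$. Proposition \ref{prop:one}, Theorem \ref{thm:main} and Proposition \ref{prop:light} then hold for every $\beta$, with only $C_G$ changed. Averaged bounds are the appropriate hypothesis for local polynomial estimators that return $0$ when the local design is nearly singular.

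\subsection{The Selection Rule}
Example \ref{eg:boundary} shows that the candidates must change when $d^\cG=2\beta$. It does not show that the selection rule must change. We have not determined whether a single minimisation over a large cover attains the rate for natural base estimators when the noise has only two moments.

\section{Proofs}

Sections \ref{ssec:p3} and \ref{ssec:p4} contain the whole proof of Theorem \ref{thm:main}.

\subsection{Proof in Section 3}\label{ssec:p3}

\begin{proof}[Proof of Proposition \ref{prop:one}]
Fix $x\in\Omega$ with an $\ell$-dimensional orbit, and let $\xi=\sum_iw_i(f_n(x_i)-f(x_i))$. Truncation cannot increase the error, so $|\hat f_G(x)-f(x)|\le|\xi|+\omega_G$. The weights depend only on $\cD_X$, so Jensen's inequality and (E) give
\begin{equation}\label{eq:bv}
\EE(\xi^2\mid\cD_X)\le\sum_iw_ib(x_i)^2+\sum_iw_i^2v(x_i)
\le B^2h^{2\beta}+L^2\sum_{N_i=0}w_i+V\sum_{N_i>0}\frac{w_i^2}{N_i}.
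\end{equation}
For $Z\sim\mathrm{Binom}(n,\theta)$ we have $\one_{Z>0}/Z\le2/(1+Z)$ and
\begin{equation}\label{eq:binom}
\EE\frac1{1+Z}=\int_0^1(1-\theta+\theta t)^n\,\mathrm{d}t\le\frac1{n\theta}.
\end{equation}
By (\ref{eq:design}) and (\ref{eq:grid}), the balls $B(x_i,h)$ are disjoint and each has mass at least $p=ch^d$. If $\ell<2\beta$, the last two terms of (\ref{eq:bv}) therefore have total mean at most $L^2e^{-np}+2V/(nmp)$. If $\ell\ge2\beta$, they sum to at most $(L^2+2V)/(1+N)$, whose mean is at most $(L^2+2V)/(nmp)$. Finally,
\[
h^{2\beta}=a^{2\beta}\phi_\ell,\qquad\frac1{nmp}\le\frac{2^\ell R_x^{-\ell}}{c\,nh^{d-\ell}}=\frac{2^\ell R_x^{-\ell}}{c\,a^{d-\ell}}\,\phi_\ell.
\]
Integrating over $x$ gives $\EE\|\xi\|^2\le C_G\phi_\ell$, and Minkowski's inequality completes the proof.
\end{proof}

\subsection{Proofs in Sections 4.1 and 4.2}\label{ssec:p4}

\begin{proof}[Proof of Lemma \ref{lem:match}]
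Condition on the two estimators. Label their differences from $f$ as $u$ and $v$, with $\|u\|\ge\|v\|$, and put $t=\|u\|-\|v\|$ and $s=\|u\|+\|v\|$. The excess $T=\|\hat f-f\|-\|v\|$ is $t$ if $u$ wins, and $0$ otherwise. For $u$ to win, a sum of $n'$ independent copies of
\[
W=\one_{X\in\Omega}\,\big(u(X)-v(X)\big)\big(u(X)+v(X)-2\epsilon\big)
\]
must be non-positive. Now $\EE W=\mu(\Omega)ts$. Since $|u+v|\le4L$ and $\|u-v\|\le s$, we also have $\EE W^2\le\mu(\Omega)(16L^2+4\sigma^2)s^2$. If $t>0$, Chebyshev's inequality shows that $u$ wins with probability at most $\kappa^2/(n't^2)$. Thus $\EE T^2\le\kappa^2/n'$. Remove the conditioning and apply Minkowski's inequality to $\|\hat f-f\|\le\|\hat f_j-f\|+T$ for $j=1,2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:cover}]
Riemannian distances are comparable on compact sets. At the cost of a constant factor in $\delta$, we may therefore take $d_\cG$ to be left-invariant with $U\subseteq\cB_0$, where $\cB_j$ is the closed ball of radius $2^{-j}$ about $e$. The ball $\cB_0$ is compact, and small balls are comparable to Euclidean ones. So there is an integer $q$ such that every $\cB_j$ is a union of $q$ cells of diameter at most $2^{-j-1}$, and right multiplication by any element of $\cB_0$ is $q$-Lipschitz.

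Fix $J\ge1$. Give each subgroup a list of $qJ$ of its elements: one in each cell of $\cB_0,\dots,\cB_{J-1}$, with $e$ entered for a cell that it misses. Partition $\cB_0$ into $O(2^{J\dim\cG})$ sets of diameter at most $2^{-J}$. Call two subgroups equivalent if corresponding entries of their lists always lie in the same set. There are $e^{O(J^2)}$ classes. Let $\cC$ contain one closed connected subgroup for each pair of class and orbit dimension that occurs.

Let $G$ and $H$ be equivalent, and put $\Delta_j=\sup_{g\in G\cap\cB_j}d_\cG(g,H)$. Given $g\in G\cap\cB_j$ with $j<J$, let $s\in G$ and $s'\in H$ be the entries for its cell. Then $g=st$ with $t\in G\cap\cB_{j+1}$, and left-invariance gives
\[
d_\cG(g,H)\le d_\cG(st,s't)+d_\cG(s't,H)\le q2^{-J}+d_\cG(t,H).
\]
Hence $\Delta_j\le q2^{-J}+\Delta_{j+1}$. Since $\Delta_J\le2^{-J}$, we get $\Delta_0\le(qJ+1)2^{-J}$. This is at most $\delta$ for some $J=O(\log(1/\delta))$.
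\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Let $H$ be the identity component of $G_{\max}(f)$. If $D<d$, let $G\in\cC$ be the group that the cover provides for $H$. Each $g\in G\cap U$ is within $\delta$ of an element that leaves $f$ invariant, so (\ref{eq:holder}) gives
\[
\omega_G\le L(L_\cG\delta)^\alpha\le\sqrt{\phi_D/2}.
\]
If $D=d$, let $G$ be the seed. Almost every $H$-orbit is then open, and it is connected and closed by properness. It is therefore a component of $\cX$, on which $f$ is constant. The connected group $G$ preserves components, so $\omega_G=0$ by continuity. In both cases $d^G=D$, and Proposition \ref{prop:one} gives
\begin{equation}\label{eq:oracle}
r(\hat f_G)\le\sqrt{C_*\phi_D}+\sqrt{\phi_D/2}.
\end{equation}

Follow the path in the bracket from the starting place of $G$ to the final. The two entrants to each match are independent of its block, so Lemma \ref{lem:match} applies at every step, whoever has won before. The final uses at least $n/2$ points, and it is the only match on the path if $D=d$. If $n\ge2k$, each earlier round uses at least $n/4k$ points. Adding the costs,
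\[
r(\hat f_{\hat G})\le r(\hat f_G)+\tau,\qquad\tau=\kappa\big(\sqrt2+2k^{3/2}\one_{D<d}\big)/\sqrt n.
\]
This also holds if $D<d$ and $n<2k$, because then $\tau\ge2L\ge r(\hat f_{\hat G})$. Now (\ref{eq:main}) follows from (\ref{eq:oracle}) and $(x+y+z)^2\le2x^2+4y^2+4z^2$.

The covers of Lemma \ref{lem:cover}, taken at radius $\min(\delta,1/2)$, have $k=O(\log^2n)$. The last term of (\ref{eq:main}) is then $O(n^{-1}\log^6n)=o(\phi_D)$ if $D<d$, and it equals $16\kappa^2\phi_D$ if $D=d$. This proves (\ref{eq:rate}).
\end{proof}

\subsection{Proofs in Section 4.3}

\begin{proof}[Proof of Corollary \ref{cor:original}]
All the weights in (\ref{eq:est}) are $1/m$. It suffices to show that $\dim\cG\le1$. Then $\cC\subseteq\{I,\cG\}$, so $k=0$ and $\hat f=\hat f_{\hat G}$, and (\ref{eq:main}) applies with $1/n\le\phi_D$.

First, (E3) forces $\beta\le1$. Let $z$ be a normal coordinate near an interior point, and let $\chi$ be a smooth bump of small support that equals $1$ near this point. The functions $\chi\cdot(s+tz)$ lie in $\cF(L,\beta)$ for all $(s,t)$ in a small square about $0$. Take $y$ and $X_1$ where $\chi=1$, with $d_\cX(y,X_1)<h$ and $|z(y)-z(X_1)|>h/4$. Take all other $X_i$ outside the support of $\chi$. Along a line on which $s+tz(X_1)$ is a small constant, the data do not change, but $f(y)$ varies by at least a fixed multiple of $h$. So (E3) gives $h=O(h^\beta)$ as $h\to0$. These configurations have positive measure, so by Fubini's theorem null exceptional sets in (E3) would make no difference.

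Hence $d^\cG\le1$, and by semicontinuity of rank every orbit has dimension at most $1$. A smooth proper action on a manifold preserves some Riemannian metric \citep{palais}. The Lie algebra of $\cG$ therefore acts on the interior of $\cX$ by Killing fields, and does so injectively by faithfulness. Let $Z\not\equiv0$ and $Z'$ be two of these fields. On a small ball where $Z\ne0$ we have $Z'=\psi Z$ for a smooth function $\psi$. The Killing equations give $\mathrm{d}\psi\otimes Z^\flat+Z^\flat\otimes\mathrm{d}\psi=0$, so $\psi$ is constant. A Killing field on a connected manifold is determined by its value and first derivative at one point. Thus $Z'$ is a constant multiple of $Z$ everywhere, and $\dim\cG\le1$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:light}]
Condition on $\cD$. Use the notation from the proof of Lemma \ref{lem:match}, with $v$ the candidate error of least norm and $u$ any other with $t>0$. We have $|W|\le\one_{X\in\Omega}|u(X)-v(X)|(4L+2|\epsilon|)$ and $|u-v|\le4L$. Since $e^{-z}\le1-z+z^2e^{|z|}$, there is a constant $A$, depending only on $L$ and the law of $\epsilon$, such that
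\[
\EE e^{-\lambda W}\le1-\mu(\Omega)(\lambda ts-A\lambda^2s^2)\qquad\text{for }0\le\lambda\le1/A.
\]
Take $\lambda=t/(2As)$. By Markov's inequality, $u$ is selected with probability at most $\exp(-n\mu(\Omega)t^2/4A)$. The excess $T=\|\hat f_{\tilde G}-f\|-\|v\|$ therefore satisfies $\PP(T^2>z)\le\min\{1,Me^{-n\mu(\Omega)z/4A}\}$. Integrating gives $\EE T^2\le4A(1+\log M)/(n\mu(\Omega))$. We conclude from (\ref{eq:oracle}) as before.
\end{proof}

\end{document}
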